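# Learning Mildly Non-Separable Context-Free Languages

Claude

*Autonomous unpublished manuscript*

In this paper I study context-free grammars in Chomsky normal form that are separable apart from a few exceptions. The learner is handed a characteristic context and a characteristic expression for all but $t$ of the non-terminals, and may ask membership queries. I prove that, for fixed $t$, exact learning in polynomial time is possible if and only if $t=0$ or the grammars are required to be unambiguous. One exception and two parses per sentence already force exponentially many queries. This holds for shallow grammars without lexical ambiguity, even with a characteristic sample and examples from the universal distribution. If there are pseudorandom functions with polynomial-size formulas, four exceptions and two parses also rule out efficient approximate learning. For unambiguous grammars and each fixed $t$, I give a polynomial-time algorithm that needs no information about the exceptions.

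## 1 Introduction

Imagine a field linguist who inherits a colleague's notebook. For almost every category of the language it records a diagnostic frame and a typical phrase. One page has been torn out. The linguist has a patient informant, and every construction of the language occurs in some short sentence. Can the grammar still be recovered?

The question comes from Adriaans, 1999. His algorithm EMILE 3.0 is designed for grammars that are *shallow*, so that each rule has a simple example, and *separable*, so that each type has a substitution test. He conjectures that natural languages are only mildly non-separable, meaning that types without a simple test are rare (his Section 4.0.10). I determine how many such types exact learning can tolerate when the other tests are given. The answer depends on structural ambiguity:

- With no exceptions, any amount of ambiguity is harmless. This is essentially Adriaans' validity test.
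- With no ambiguity, any fixed number of exceptions is harmless.
- With one exception and at most two parses per sentence, exact learning is intractable.

With four exceptions, under a standard cryptographic assumption, the last conclusion extends to approximate learning under the universal distribution.

Earlier positive results give the learner some access to every non-terminal. Angluin, 1987, allows membership queries for each of them, and Sakakibara, 1990, supplies tree structure. Distributional learners describe each non-terminal by contexts or substrings (Clark, 2010; Yoshinaka, 2011), or by extended regular expressions built from membership tests (Kanazawa & Yoshinaka, 2023). Clark & Fijalkow, 2020, assume an anchor word for each. The exceptions in this paper need have no such description, and they may be mutually recursive.

On the negative side, Angluin & Kharitonov, 1995, show that general context-free grammars are cryptographically hard to learn with membership queries. Kharitonov, 1993, proves hardness for Boolean formulas under fixed distributions, and Andreas, 2012, gives lower bounds for grammars with unknown parameters. In my hard grammars the ambiguity is two, and only the rules of a constant number of non-terminals are unknown. I borrow from Angluin and Kharitonov the idea of giving all malformed queries the same answer. Repeating the input comes from Pitt & Warmuth, 1990, and checking copies by two staggered pushdown computations goes back to Hartmanis, 1967.

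## 2 Exceptions: Two Simple Examples

Suppose that there are two starters, two main courses and two desserts, and that the chef recommends one of each. An exceptional type $H$ generates all lists of recommended dishes. A second construction, completely known to the learner, generates every list of dishes that is *not* a proper three-course menu. Each rule of $H$ has a very short example, but that example is grammatical anyway. The only visible effect of $H$ is that one of the eight proper menus is a sentence. With $n$ courses it is one of $2^n$.

An unambiguous grammar cannot cover one construction with another in this way, but it has a different difficulty. Take the rules $S\to aH$ and $S\to H'c$. For each word $b$ in a large class, add either $H\to bc$ or $H'\to ab$. All these exponentially many grammars generate the same language, so no learner can find the true rules. My algorithm keeps every reading of a word that behaves correctly next to a small set of reference words. The main step is to show that these readings can be combined safely.

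### 2.1 The learning model

Target grammars $G=\langle N,\Sigma,P,S\rangle$ are in Chomsky normal form, and every non-terminal occurs in the derivation of some sentence. I write $L(A)$ for the language of $A\in N$. The grammar has *ambiguity at most* $d$ if no sentence has more than $d$ derivation trees. It is *lexically unambiguous* if each word occurs in exactly one rule.

**Definition 1.1** *A* characteristic context *of $A$ is a pair $(u,v)$ such that $uwv\in L(G)$ iff $w\in L(A)$. A* characteristic expression *of $A$ is a string $e_A\in L(A)$ such that, in every derivation tree of a sentence, every occurrence of $e_A$ is the yield of a node labelled $A$.*

The second notion is stronger than Adriaans' Definition 1.10, and it guarantees that substitution tests are correct. In a lexically unambiguous grammar every word is a characteristic expression of its type, in both senses.

**Definition 1.2** *An* ontology *lists a set $V\subseteq N$, with a characteristic context and a characteristic expression for each member. The members of $N\setminus V$ are the* exceptions. *The class $\mathcal G(t,d)$ consists of the grammars of ambiguity at most $d$, each equipped with an ontology that has at most $t$ exceptions.*

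An *exact learner* receives $\Sigma$ and the ontology, asks membership queries, and outputs a context-free grammar for $L(G)$. Time is measured against the size of $G$ and its ontology. EMILE tries to extract the tests from a sample. Supplying them strengthens my lower bounds, and it is a real assumption of my upper bound.

**Theorem 1.1** *Fix $t\ge0$ and $d\in\{1,2,\dots,\infty\}$. The class $\mathcal G(t,d)$ has a polynomial-time exact learner if and only if $t=0$ or $d=1$.*

This follows from Theorem 1.2, Lemma 2 and Theorem 1.4 below.

## 3 Complexity bounds

Words are numbered from 1. Let $K$ be prefix Kolmogorov complexity and $\mathbf m$ the universal semi-measure, so that $\mathbf m(w)=\Theta(2^{-K(w)})$ (Li & Vitányi, 1997). An *example* is a labelled string drawn from $\mathbf m$, conditioned on $\Sigma^*$ or on $L(G)$ as the learner prefers. Examples are read symbol by symbol and need not be read to the end.

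**Definition 1.3** *A* characteristic sample *is a set of sentences that contains, for each rule, a shortest sentence using that rule. A family of grammars is* shallow *if its members have characteristic samples of polynomial size whose sentences have complexity $O(\log|G|)$.*

This combines Adriaans' Definition 1.12 with the first two clauses of his Definition 1.7. His third clause demands efficient reconstruction of the grammar, which is the property in question here.

### 3.1 Hiding a grammar behind a mask

Let $\Delta=\Delta_0\cup\{\dashv\}$, where $\dashv$ is an end marker. Call a Chomsky normal form grammar over $\Delta$ *standard* if its only lexical rules are $\langle a\rangle\to a$ for $a\in\Delta$, the symbols $\langle a\rangle$ have no other rules, and $S$ occurs in no right-hand side. Useless non-terminals other than the $\langle a\rangle$ are deleted.

**Lemma 1** *Let $M$ and $J$ be standard unambiguous grammars that share only $S$ and the symbols $\langle a\rangle$. Suppose each rule of $J$, other than the lexical rules, is used in a sentence of at most nine words. Then there is a lexically unambiguous grammar $G$, of linear size and ambiguity at most two, with these properties:*

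1. *$L(G)=L_M\cup L(J)$, where $L_M$ depends only on $M$ and $L_M\cap\Delta^*=L(M)$.*
2. *$G$ has an ontology that depends only on $M$. Its exceptions are the non-terminals private to $J$.*
3. *The sentences of at most nine words form a characteristic sample.*

**Proof.** Take the rules of both grammars. Put $e_{\langle a\rangle}=a$. For every other non-terminal $A$ of $M$, add a new word $e_A$ and the rule $A\to e_A$. For every non-terminal $A\ne S$ of $M$, including the $\langle a\rangle$, add new words $p_A,p'_A$, their lexical rules, and
$$S\to\langle p_A\rangle A,\qquad S\to\langle p'_A\rangle\langle p_A\rangle .$$
Property 1 is immediate.

Each non-terminal that is not private to $J$ now has a word of its own, which is a characteristic expression. The characteristic contexts of $S$, $A$, $\langle p_A\rangle$ and $\langle p'_A\rangle$ are, respectively,
$$(\varepsilon,\varepsilon),\qquad(p_A,\varepsilon),\qquad(p'_A,\varepsilon),\qquad(\varepsilon,p_A).$$

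The rules $A\to e_A$ keep every non-terminal of $M$ unambiguous. Indeed, two trees with the same yield could be completed to two trees of $M$ for one sentence. So a sentence containing some $p_A$ has one tree. Any other sentence has at most one tree through $M$ and one through $J$.

A rule $A\to BC$ of $M$ is used in $p_Ae_Be_C$, or in $e_Be_C$ if $A=S$. The lexical rules and the added rules are used in sentences of at most two words. This proves property 3. □

Families built in this way are shallow, since nine words have complexity $O(\log|\Sigma|)$. I give $e_S$ the number 1, so that $\mathbf m(L_M)$ is at least a positive constant.

The mask $M$ will generate $(\Delta_0^+\setminus\Omega)\dashv$. Here the *window* $\Omega$ is accepted by a real-time deterministic pushdown automaton of polynomial size.

Such a mask has polynomial size. Simulate the automaton, entering an error state if it blocks. On reading $\dashv$, empty the stack unless the preceding input was empty or in $\Omega$. The triple construction turns a deterministic automaton accepting by empty stack into an unambiguous grammar of polynomial size (Hopcroft, Motwani & Ullman, 2001, Chapter 6). The usual conversion to Chomsky normal form preserves both properties. Finally, eliminate each non-standard lexical rule $A\to a$ by allowing $\langle a\rangle$ in place of $A$ in right-hand sides.

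### 3.2 One exception defeats exact learning

**Theorem 1.2** *There is a shallow, lexically unambiguous family in $\mathcal G(1,2)$ with the following property. For each $n\ge7$ it contains $2^n$ grammars of size $n^{O(1)}$ with a common ontology and a common characteristic sample. A learner that is given these, and learns each grammar exactly with probability at least $1/2$, needs $\Omega(2^n)$ queries and examples in total.*

**Proof.** Let $\Delta_0=\{\#\}\cup\{a_{i,b}:1\le i\le n,\ b\in\{0,1\}\}$. The window consists of the strings $a_{1,b_1}\cdots a_{n,b_n}\#\#$. For $\kappa\in\{0,1\}^n$ let $J_\kappa$ have the rules
$$S\to H\langle\dashv\rangle,\qquad H\to\langle\#\rangle\langle\#\rangle,\qquad H\to\langle a_{i,\kappa_i}\rangle H\quad(1\le i\le n).$$
Lemma 1 gives a grammar with the single exception $H$. Its language is $L_M\cup\{w_\kappa\}$, where $w_\kappa=a_{1,\kappa_1}\cdots a_{n,\kappa_n}\#\#\dashv$ is not in $L_M$. Since $|w_\kappa|>9$, the sample does not depend on $\kappa$.

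What remains is the singleton argument of Angluin, 1988. Choose $\kappa$ uniformly, and run the learner for $q$ calls with the oracles for $L_M$. This run is independent of $\kappa$. It queries $w_\kappa$ with probability at most $q2^{-n}$, and outputs a grammar for $L_M\cup\{w_\kappa\}$ with probability at most $2^{-n}$.

Examples for the two languages can be coupled to differ with probability $O(\mathbf m(w_\kappa))$ per draw. The average of this quantity is $O(2^{-n})$, because $\sum_\kappa\mathbf m(w_\kappa)\le1$. The average success probability with the true oracles is therefore $O((q+1)2^{-n})$. □

### 3.3 Four exceptions defeat approximate learning

A learner could dismiss one missing sentence as unimportant. The next construction hides an entire pseudorandom function.

An *approximate learner* receives the ontology, a characteristic sample, the size of $G$, a length bound and $\epsilon>0$. It may use examples and membership queries, and runs in time polynomial in its input size, $|G|$, the length bound and $1/\epsilon$. It outputs any hypothesis that can be evaluated in polynomial time. With probability at least $9/10$, the misclassified strings within the length bound must have $\mathbf m$-weight at most $\epsilon$.

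**Assumption.** There is a computable sequence of polynomial-size Boolean formulas $\varphi_n(\kappa,x)$, with $x\in\{0,1\}^n$, and a distribution on keys $\kappa$, such that polynomial-size oracle circuits distinguish $\varphi_n(\kappa,\cdot)$ from a random function only with advantage $o(1)$.

Naor & Reingold, 2004, construct such functions from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers. I use these assumptions in their non-uniform form.

**Theorem 1.3** *Under this assumption, some shallow, lexically unambiguous family in $\mathcal G(4,2)$ has no approximate learner.*

**Proof.** *The secret grammar.* The words are $0,1,o_0,o_1,c_0,c_1,\dashv$, and a word $z_j$ for each key bit. The exceptions are $F_0,F_1,E_0,E_1$. Writing $a$ for $\langle a\rangle$, the grammar $J_\kappa$ has these rules for all $j$ and all $b,u,v\in\{0,1\}$:
$$S\to F_1\dashv,\qquad F_b\to bb,\qquad F_{\kappa_j}\to z_jz_j,$$
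$$E_{v\oplus b}\to o_bF_v,\qquad F_{1-uv}\to E_uF_v,\qquad F_1\to E_{1\oplus b}\,c_b .$$
If we erase the subscripts of non-terminals, an $F$ is a doubled word, or $o_bFF$, or $o_bFc_{b'}$. This is a prefix notation, so it has unique parses. The subscripts are then determined from the leaves upwards. Hence $J_\kappa$ is unambiguous.

The type $F_v$ derives $vv$, and $E_u$ derives $o_0uu$. The strings $F_1\dashv$, $o_011F_0\dashv$ and $E_u00\dashv$ are sentential forms. It follows that every rule is used in a sentence of at most nine words.

*The window.* We may assume that $\varphi_n$ consists of NAND gates and has at least one input leaf. Write a gate as $o_0$ followed by its two arguments, and a key leaf $\kappa_j$ as $z_jz_j$. If the $h$-th input leaf from the left is $x_i$, write it as
$$o_0\;o_{u_1}\cdots o_{u_n}\,11\,c_{v_n}\cdots c_{v_1}\;bb,\qquad b=1-u_i,$$
where $u=u^h$ and $v=v^h$ are in $\{0,1\}^n$. Let $\Omega$ consist of the resulting strings in which $u^{h+1}=v^h$ for all consecutive input leaves.

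A deterministic pushdown automaton recognizes $\Omega$. It keeps its position and the bit $u_i$ in its state, pushes $v^h$, and pops it against $u^{h+1}$.

In $J_\kappa$, a constituent $o_bF_1c_{b'}$ has type $F_1$ if $b=b'$, and has no type otherwise. So the displayed block has a type exactly when $u=v$, and that type is $F_{u_i}$. A string of $\Omega$ therefore has a type exactly when all the $u^h$ and $v^h$ equal one string $x$. Its type is then $F_{\varphi_n(\kappa,x)}$. Let $w_x$ be this string followed by $\dashv$. Lemma 1 gives
$$L(G_\kappa)=L_M\cup\{w_x:\varphi_n(\kappa,x)=1\},\qquad w_x\notin L_M .$$
For large $n$, the size, ontology and sample are independent of $\kappa$.

*The reduction.* We have $K(w_x)\le n+O(\log n)$, so $\mathbf m(w_x)\ge2^{-n}n^{-c}$ for a constant $c$. Take $\epsilon=n^{-c}/10$ and length bound $|w_x|$. A successful hypothesis is then right on at least nine tenths of the $w_x$.

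Given an oracle $g$, simulate the learner for the language $L_M\cup\{w_x:g(x)=1\}$, stopping at its time bound. Each membership query needs at most one call to $g$.

For examples, use a list drawn in advance from $\mathbf m$ conditioned on $\Sigma^*$. Record for each string whether it is in $L_M$, equals some $w_x$ (and which), or neither. Then truncate it to the learner's time bound. The list is independent of $g$, and each label needs at most one call to $g$. Positive examples are obtained by rejection. Since $\mathbf m(L_M)$ is bounded below, a polynomial list suffices with probability $1-o(1)$.

Finally choose $x$ uniformly, and accept if the hypothesis gives $w_x$ the label $g(x)$. If $g=\varphi_n(\kappa,\cdot)$, we accept with probability at least $0.81-o(1)$. If $g$ is random, we accept with probability at most $1/2+o(1)$, since $x$ has almost certainly not been queried. Fixing the list and the coins by averaging gives a polynomial-size distinguisher, contrary to the assumption. □

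## 4 A syntactic learning algorithm

In this section $\Gamma=\Sigma\cup V$ and $n=|\Gamma|$.

**Theorem 1.4** *For each $t$ there is a deterministic exact learner for $\mathcal G(t,1)$. It asks at most $c_t\,n^{k_t}$ membership queries, all chosen in advance, where $k_t=2^{O(t\log(t+2))}$ and $c_t$ depends only on $t$. Its running time has the same bound, multiplied by a polynomial in the size of the ontology.*

### 4.1 Isolating the exceptions

For $A\in V\cup\{S\}$, let $R_A\subseteq\Gamma^+$ consist of the yields of those derivation trees with root $A$ in which the root is expanded and all other expanded nodes are exceptions. The rules $A\to\alpha$, for $\alpha\in R_A$, together generate $L(G)$. It is therefore enough to find a context-free grammar for each $R_A$.

**Lemma 2** *For $A\in V\cup\{S\}$ and $\alpha\in\Gamma^+$, one membership query decides whether $A\overset{*}{\Rightarrow}\alpha$. In particular, $\mathcal G(0,\infty)$ is exactly learnable in polynomial time. If $G$ is unambiguous, $O(n|\alpha|^2)$ non-adaptive queries decide whether $\alpha\in R_A$.*

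**Proof.** Replace every $B\in V$ in $\alpha$ by $e_B$, and put the result in the characteristic context of $A$. For $S$ use the empty context. If $A\overset{*}{\Rightarrow}\alpha$, the query is a sentence.

Conversely, suppose it is a sentence. Then the substituted string has a derivation tree from $A$, which extends to a tree for some sentence. Each inserted $e_B$ is the yield of a node labelled $B$. These nodes lie in the subtree of $A$, because there are no unit rules. Cutting at them gives $A\overset{*}{\Rightarrow}\alpha$. If $t=0$, we can thus test every possible rule.

If $G$ is unambiguous, $\alpha$ has at most one tree from $A$. Hence $\alpha\in R_A$ exactly when the following conditions hold:

- $\alpha\notin V$ and $A\overset{*}{\Rightarrow}\alpha$.
- There is no factorization $\alpha=\alpha_1\beta\alpha_2$ and no $B\in V$ with $\alpha_1\alpha_2\ne\varepsilon$, $\beta\notin V$, $B\overset{*}{\Rightarrow}\beta$ and $A\overset{*}{\Rightarrow}\alpha_1B\alpha_2$.

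Both can be tested by the first part. □

### 4.2 Semantics for unambiguous grammars

Following Chomsky & Schützenberger, 1963, I count derivations by formal series in non-commuting symbols, with rational coefficients. The coefficient of $w$ in $f$ is $f(w)$. A *linear form* is a linear combination of letters, and a *quadratic form* is a linear combination of two-letter strings.

**Definition 1.4** *Let $Z=X\cup Y$ consist of $r$ variables of weight one and $s$ variables of weight two. An* assignment *$\sigma$ over an alphabet sends each $x\in X$ to a linear form and each $y\in Y$ to a quadratic form. It is* Boolean *if all its coefficients are 0 or 1. A* substitution *$\theta$ sends each variable to a homogeneous polynomial of the same weight in another such set of variables.*

Both extend multiplicatively to series. The restriction $\sigma_C$ is obtained by setting all letters outside $C$ to zero.

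For $T\subseteq\{0,\dots,t\}^3$, consider the template grammar with start symbol $H_0$ and rules
$$H_i\to x_i\mid y_i\mid x'_{ij}H_j\mid H_jx''_{ij}\quad(0\le i,j\le t),\qquad H_i\to H_jH_k\quad((i,j,k)\in T).$$
It has $r=(t+1)+2(t+1)^2$ variables of weight one, and the $s=t+1$ variables $y_i$ of weight two. Let $\Phi_T$ be the series that counts its derivations.

A Boolean assignment $\sigma$ turns the template into a grammar: replace each variable by each string that has coefficient 1 in its image. The series $\sigma\Phi_T$ counts the derivations of this grammar.

Now let $H_0$ be a fresh copy of $A$, let $H_1,\dots,H_t$ be the exceptions, and regard $\Gamma$ as the terminal alphabet. By unambiguity, the characteristic series $f$ of $R_A$ satisfies
$$f=\sigma\Phi_{T^*}\tag{1}$$
for some $T^*$ and some Boolean $\sigma$. By Lemma 2 we can query its coefficients. Equation (1) is what fails with two parses per sentence, because a membership query no longer reveals the count.

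### 4.3 A small core of reference letters

Let $U$ be the space of linear forms. For subspaces $W,W'\subseteq U$, write $WW'$ for the span of their products.

**Definition 1.5** *An assignment $\sigma$ is* reduced *if the forms $\sigma(x)$ are linearly independent, with span $W$, and no non-trivial linear combination of the forms $\sigma(y)$ lies in $WU$ or in $UW$.*

The next two lemmas are linear analogues of prefix codes and of the free hull in the defect theorem (Berstel *et al.*, 1979). See Cohn, 1985, for dependence in free algebras.

**Lemma 3** *Let $\sigma$ be reduced. Let $g_1,\dots,g_p$ be a basis of a complement of $W$ in $U$, and put $g_0=1$. The polynomials $\sigma(u)g_i$, for $u\in Z^*$ and $0\le i\le p$, are linearly independent. So are the polynomials $g_i\sigma(u)$.*

**Proof.** Suppose $\sum_z\sigma(z)h_z+\sum_ic_ig_i=0$, with polynomials $h_z$ and scalars $c_i$. Degrees zero and one show that all $c_i$ vanish, and so do the constant terms of the $h_x$.

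For any string $w$, collect the terms consisting of two letters followed by $w$. This gives $\sum_yh_y(w)\sigma(y)\in WU$, so every $h_y$ is zero. Independence of the $\sigma(x)$ then makes every $h_x$ zero.

Now group any relation among the $\sigma(u)g_i$ by the first variable of $u$, and use induction on the greatest length of $u$. The second claim is symmetric. □

Put $k(r,s)=r(s+1)^s+4s$.

**Lemma 4** *Every assignment $\sigma$ factors as $\tilde\sigma\theta$, where $\tilde\sigma$ has at most $r(s+1)^s$ variables of weight one and at most $s$ of weight two, and $\tilde\sigma_C$ is reduced for some set $C$ of at most $k(r,s)$ letters. If $\sigma$ is Boolean, $\tilde\sigma$ can be chosen Boolean.*

I call $C$ a *core*.

**Proof.** Let $Q$ be the span of the $\sigma(y)$, and start with $W$ equal to the span of the $\sigma(x)$. For any $W$ we can choose a set $C_0$ of $\dim W$ letters and a basis $(w_a)_{a\in C_0}$ of $W$ with $w_a(a')=\delta_{aa'}$ on $C_0$. For a quadratic form $q$ put
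$$\bar q=q-\sum_{a\in C_0}w_a\,q(a\,\cdot),$$
where $q(a\,\cdot)=\sum_bq(ab)\,b$ is a row of $q$. Then $q\in WU$ iff $\bar q=0$.

Suppose some $q\in Q\cap WU$ is not in $WW$. Add to $W$ the rows $\sigma(y)(a\,\cdot)$ for all $y\in Y$ and $a\in C_0$. This multiplies $\dim W$ by at most $s+1$ and puts $q$ in $WW$. Treat $Q\cap UW$ in the same way, using columns. Each step increases $\dim(Q\cap WW)$. So after at most $s$ steps,
$$Q\cap WU=Q\cap UW=Q\cap WW .$$

Let $\tilde\sigma$ list a basis of $W$, chosen among the original forms and the added rows and columns. Let it also list some of the $\sigma(y)$ that form a basis of $Q$ modulo $Q\cap WW$. Then $\tilde\sigma$ is reduced, $\sigma$ factors through it, and it is Boolean if $\sigma$ is.

For the final $W$, the forms $\bar q$ belonging to the listed quadratic forms are independent. They remain independent on some set of at most $s$ two-letter strings. Let $C$ contain $C_0$, the letters of these strings, and the at most $2s$ letters obtained symmetrically for $UW$. Since $C\supseteq C_0$, restriction to $C$ commutes with $q\mapsto\bar q$ and with its mirror image. Hence $\tilde\sigma_C$ is reduced. □

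The following use of Hilbert's basis theorem is modelled on Albert & Lawrence, 1985.

**Lemma 5** *For every series $\Phi$ in $Z$ there is a number $\ell$ with this property. If $\sigma$ is an assignment over any alphabet and $\sigma\Phi\ne0$, then $\sigma\Phi(w)\ne0$ for some $w$ of length at most $\ell$ with at most $k(r,s)$ distinct letters.*

**Proof.** Factor $\sigma=\tilde\sigma\theta$ by Lemma 4. Allowing unused variables, we can regard $\theta$ as a substitution into one fixed finite set of variables. Each coefficient of $\theta\Phi$ is a polynomial in the finitely many coefficients of $\theta$. By Hilbert's basis theorem, the ideal of these polynomials is generated by those belonging to monomials of weight at most some $\ell$. This $\ell$ depends only on $\Phi$.

If $\sigma\Phi\ne0$, then $\theta\Phi\ne0$, so $\theta\Phi$ has a non-zero component of weight at most $\ell$. By Lemma 3, $\tilde\sigma_C$ sends that component to a non-zero polynomial. This polynomial is a homogeneous component of the restriction of $\sigma\Phi$ to $C^*$. □

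The next lemma is the main step. Choices made independently for different letters, each checked only against the core, can always be reconciled.

**Lemma 6** *Let $\Psi$ be a series in $Z$. Let $\sigma,\tau$ be assignments over a disjoint union $C\cup D$ whose restrictions to $C$ are the same reduced assignment $\rho$. Suppose $\tau\Psi$ and $\sigma\Psi$ agree on $C^*bC^*$ for every $b\in D$.*

*(a) The coefficients of $\tau$ at strings in $DD$ can be changed so that $\tau\Psi=\sigma\Psi$.*

*(b) If the two series also agree on $C^*bb'C^*$ for all $b,b'\in D$, then already $\tau\Psi=\sigma\Psi$.*

**Proof.** Telescoping each monomial gives, for any two assignments,
$$\tau\Psi-\sigma\Psi=\sum_{u,v\in Z^*}\sum_{z\in Z}\Psi(uzv)\;\tau(u)\,\bigl(\tau(z)-\sigma(z)\bigr)\,\sigma(v).\tag{2}$$
All sums are finite in each degree. Call $\mu\in\mathbb Q^Y$ *null* if $\sum_y\mu_y\Psi(uyv)=0$ for all $u,v$. Take $g_0,\dots,g_p$ for $\rho$ as in Lemma 3.

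(a) Fix $b\in D$. Let $\lambda^b_x$ be the coefficient of $b$ in $\tau(x)-\sigma(x)$. The part of $\tau(y)-\sigma(y)$ supported on $bC\cup Cb$ can be written
$$b\,\rho(\alpha^b_y)+\rho(\beta^b_y)\,b+\zeta^b_y,\qquad \zeta^b_y=\sum_{i\ge1}\bigl(\mu^{b,i}_y\,bg_i+\nu^{b,i}_y\,g_ib\bigr),$$
where $\alpha^b_y$ and $\beta^b_y$ are linear combinations of $X$.

By hypothesis, the part of (2) supported on $C^*bC^*$ is zero:
$$\sum_{u,v}\rho(u)\Bigl[\sum_x\Psi(uxv)\lambda^b_x\,b+\sum_y\Psi(uyv)\bigl(b\rho(\alpha^b_y)+\rho(\beta^b_y)b+\zeta^b_y\bigr)\Bigr]\rho(v)=0 .$$
The polynomials $\rho(u)g_i\,b\,g_j\rho(v)$ are independent, by Lemma 3 and because $b\notin C$. The terms with $(i,j)\neq(0,0)$ show that all the vectors $\mu^{b,i}$ and $\nu^{b,i}$ are null. The terms with $i=j=0$ give a formal identity in $Z$ and a new symbol $\diamond$:
$$\sum_{u,v}u\Bigl[\sum_x\Psi(uxv)\lambda^b_x\,{\diamond}+\sum_y\Psi(uyv)\bigl({\diamond}\,\alpha^b_y+\beta^b_y\,{\diamond}\bigr)\Bigr]v=0 .\tag{3}$$
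Since (3) is formal, we may apply *different* assignments on the two sides of $\diamond$.

Define $\tau'$ by $\tau'(x)=\tau(x)$ and
$$\tau'(y)=\sigma(y)+\sum_{b\in D}\bigl(b\,\sigma(\alpha^b_y)+\tau(\beta^b_y)\,b+\zeta^b_y\bigr).$$
Because $\sigma_C=\tau_C=\rho$, the forms $\tau'(y)$ and $\tau(y)$ agree on $CC$, $CD$ and $DC$.

Apply (2) to $\tau'$ and $\sigma$. The terms $\zeta^b_y$ contribute nothing, since their coefficient vectors are null. The rest is the sum, over $b\in D$, of the images of (3) under the linear map $u\diamond v\mapsto\tau'(u)\,b\,\sigma(v)$. Hence $\tau'\Psi=\sigma\Psi$.

(b) Write $\tau(y)-\tau'(y)=\sum_{b,b'\in D}\eta^{bb'}_y\,bb'$, and apply (2) to $\tau$ and $\tau'$. The part supported on $C^*bb'C^*$ is
$$\sum_{u,v}\Bigl(\sum_y\eta^{bb'}_y\Psi(uyv)\Bigr)\rho(u)\,bb'\,\rho(v).$$
It is zero by hypothesis, so $\eta^{bb'}$ is null by Lemma 3. As this holds for every pair, the whole right side of (2) vanishes. Thus $\tau\Psi=\tau'\Psi=\sigma\Psi$. □

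### 4.4 The algorithm

Let $r,s$ be the numbers of template variables, and put $k=k(r,s)$ and $k'=k(2r,2s)$. A *guess* consists of:

- a template $T$ and a set $C\subseteq\Gamma$ with $|C|\le k$;
- a reduced Boolean assignment $\rho$ over $C$, with numbers of variables bounded as in Lemma 4;
- a substitution $\theta$ of the template variables such that $\rho\theta$ is Boolean.

By Lemma 3, $\rho$ and $\rho\theta$ determine $\theta$. So, up to renaming the letters of $C$, the guesses form a finite set that depends only on $t$. For each guess put $\Psi=\theta\Phi_T$.

Choose $\ell=\ell(t)$ large enough for two purposes.

1. Lemma 5 holds for every difference $\Phi_T-\Phi_{T'}$, written in disjoint sets of variables.
2. For every guess and any two assignments, agreement of their images of $\Psi$ on $C^*bC^*$ up to length $\ell$ implies agreement on all of $C^*bC^*$. The same holds for $C^*bb'C^*$.

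The second requirement can again be met by Hilbert's basis theorem. The differences in question are polynomials in the coefficients of two assignments over at most $k+2$ letters.

The learner runs the following routines for every guess. They extend $\rho$ to an assignment $\tau$ over $C\cup D$, where $D$ is a set of new letters. A map $\pi:C\cup D\to\Gamma$, the identity on $C$, says which letter each one stands for.

**Routine: Read letters.** A *reading* of $a\in\Gamma$ is a new letter $b$ with $\pi(b)=a$, together with Boolean values for the coefficients of $\tau$ at $b$ and at the strings in $bC\cup Cb$. Keep the reading if $\tau\Psi(w)=f(\pi w)$ for all $w\in C^*bC^*$ of length at most $\ell$. Let $D$ be the set of all readings kept.

**Routine: Read pairs.** Call a letter or a two-letter string *plain* if all its coefficients in $\tau\theta$ are 0 or 1. For $b,b'\in D$ consider the equations
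$$\tau\Psi(w)=f(\pi w)\qquad(w\in C^*bb'C^*,\ |w|\le\ell).$$
They are linear in the still undefined coefficients of $\tau$ at $bb'$. If they have no rational solution, abandon the guess. Otherwise choose a solution, and choose one that makes $bb'$ plain if possible. This requires trying at most $2^s$ further linear systems.

**Routine: Verify.** Check that $\tau\Psi(w)=f(\pi w)$ for all $w\in D^+$ of length at most $\ell$ with at most $k'$ distinct letters. Abandon the guess if a check fails.

**Routine: Create grammar.** Form a grammar $G_\tau$ over $D$ from the template $T$, using the strings that have coefficient 1 in $\tau\theta$. Let $\mathit{Plain}\subseteq D^+$ consist of the strings whose letters and adjacent pairs are all plain. Construct a grammar for $\pi(L(G_\tau)\cap\mathit{Plain})$.

The output for $R_A$ is the union of these grammars over all guesses that were not abandoned.

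**Proof of Theorem 1.4.** For an assignment $\sigma$ over $\Gamma$, let $\sigma^\pi$ be the assignment over $C\cup D$ whose coefficient at $w$ is that of $\sigma$ at $\pi w$. By (1), $\sigma^\pi\Phi_{T^*}(w)=f(\pi w)$.

*Every surviving guess is sound.* Apply Lemma 5 to $\Phi_T-\Phi_{T^*}$, using $\tau\theta$ for the first set of variables and $\sigma^\pi$ for the second, both restricted to $D$. Since verification succeeded, $\tau\theta\Phi_T(w)=f(\pi w)$ for every $w\in D^+$.

The left side involves only the coefficients at the letters and adjacent pairs of $w$. For $w\in\mathit{Plain}$ it is therefore the number of derivations of $w$ in $G_\tau$. Thus
$$w\in L(G_\tau)\iff\pi w\in R_A\qquad(w\in\mathit{Plain}).\tag{4}$$
In particular, the guess contributes a subset of $R_A$.

*Some guess is complete.* Factor the true assignment as $\sigma=\tilde\sigma\theta$ by Lemma 4, with core $C$. Consider the guess $(T^*,C,\tilde\sigma_C,\theta)$. By the choice of $\ell$, the retained readings satisfy the hypothesis of Lemma 6 for $\tilde\sigma^\pi$ and $\tau$.

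Part (a) shows that all the pair equations have solutions. Part (b) shows that $\tau\Psi=\tilde\sigma^\pi\Psi$, whichever solutions are chosen. So the guess survives.

Every $a\in\Gamma$ has a *true* reading, whose coefficients are copied from the Boolean assignment $\tilde\sigma$. This reading is kept, and it is plain because $\tilde\sigma\theta=\sigma$ is Boolean. For two true readings, the coefficients of $\tilde\sigma$ give a plain solution of the pair equations, so the learner chooses some plain solution. Hence every string in $\Gamma^+$ is the image of a string in $\mathit{Plain}$. By (4), this guess contributes all of $R_A$.

*Complexity.* There are $O_t(n^k)$ guesses, and $|D|=O_t(n)$. The sizes and entries of the linear systems are bounded in terms of $t$. Verification involves $O_t(n^{k'})$ strings. The language $\mathit{Plain}$ has a finite automaton with $O_t(n)$ states, so intersection and projection take polynomial time.

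All the required coefficients of $f$ belong to strings of length at most $\ell$ with at most $k'$ distinct letters. By Lemma 2 they can be obtained in one batch of queries. Repeating the construction for each $A\in V\cup\{S\}$ gives a grammar for $L(G)$. The resulting exponent is $k+k'+O(1)=2^{O(t\log(t+2))}$ for $t\ge1$. For $t=0$ it is a constant. □

### 4.5 Simple positive examples can replace the queries

**Corollary 1** *Fix $t$ and $c$. Consider the members of $\mathcal G(t,1)$ whose listed contexts and expressions have complexity at most $c\log n$. Given $\Sigma$ and the ontology, they can be learned exactly in polynomial time, with high probability, from positive examples under $\mathbf m$ alone.*

**Proof.** Each query consists of one context and at most $\ell$ words or characteristic expressions. Its complexity is $O(\log n)$. If it is a sentence, it is therefore drawn with probability at least $n^{-c'}$, for a constant $c'$. As in Lemma 1 of Adriaans, 1999, a sample of $n^{c'+1}$ examples contains all such queries except with probability $n^{O(1)}e^{-n}$. Answer each query by looking it up in the sample. □

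### 4.6 Problems of this approach

- The exponent in Theorem 1.4 is explicit, but the length $\ell(t)$ comes from Hilbert's basis theorem. I prove that a learner exists for each $t$. I do not show how to compute it from $t$, and I make no claim that it is practical.
- The algorithm needs the ontology, with characteristic expressions in the sense of Definition 1.1. It does not discover the tests.
- Exceptions are counted in Chomsky normal form. Converting longer rules to this form may create many new ones.
- The classification is complete only for exact learning. For approximate learning, Theorem 1.3 leaves the cases of one, two and three exceptions unsettled.

## 5 Conclusion

A bounded failure of separability can be repaired in an unambiguous grammar, even when nothing is known about the exceptional types. It cannot be repaired efficiently once sentences may have two parses. Shallowness does not change this: every rule of the hard grammars occurs in a sentence of at most nine words, and every word has a single type. An argument that natural languages are learnable because they are shallow and almost separable thus needs a further assumption, for instance about how their constructions overlap.

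Three questions remain:

- What is the least number of exceptions that makes approximate learning hard at ambiguity two?
- Can the exponent in Theorem 1.4 be made independent of $t$ when a characteristic sample is available?
- Does Theorem 1.4 survive if the ontology supplies characteristic contexts only?

## References

Adriaans, P.W. *Learning shallow context-free languages under simple distributions.* ILLC Report PP-1999-13, University of Amsterdam, 1999.

Albert, M.H., Lawrence, J. *A proof of Ehrenfeucht's conjecture.* Theoretical Computer Science 41, 1985.

Andreas, J. *The complexity of learning principles and parameters grammars.* arXiv:1207.0052, 2012.

Angluin, D. *Learning k-bounded context-free grammars.* Technical report, Yale University, 1987.

Angluin, D. *Queries and concept learning.* Machine Learning 2, 1988.

Angluin, D., Kharitonov, M. *When won't membership queries help?* Journal of Computer and System Sciences 50, 1995.

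Berstel, J., Perrin, D., Perrot, J.-F., Restivo, A. *Sur le théorème du défaut.* Journal of Algebra 60, 1979.

Chomsky, N., Schützenberger, M.P. *The algebraic theory of context-free languages.* In Computer Programming and Formal Systems, North-Holland, 1963.

Clark, A. *Learning context free grammars with the syntactic concept lattice.* Proceedings of ICGI, 2010.

Clark, A., Fijalkow, N. *Consistent unsupervised estimators for anchored PCFGs.* Transactions of the ACL 8, 2020.

Cohn, P.M. *Free Rings and Their Relations*, second ed. Academic Press, 1985.

Hartmanis, J. *Context-free languages and Turing machine computations.* Proceedings of Symposia in Applied Mathematics 19, 1967.

Hopcroft, J., Motwani, R., Ullman, J. *Introduction to Automata Theory, Languages, and Computation*, second ed. Addison-Wesley, 2001.

Kanazawa, M., Yoshinaka, R. *Extending distributional learning from positive data and membership queries.* Proceedings of ICGI, PMLR 217, 2023.

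Kharitonov, M. *Cryptographic hardness of distribution-specific learning.* Proceedings of STOC, 1993.

Li, M., Vitányi, P.M.B. *An Introduction to Kolmogorov Complexity and Its Applications*, second ed. Springer, 1997.

Naor, M., Reingold, O. *Number-theoretic constructions of efficient pseudo-random functions.* Journal of the ACM 51, 2004.

Pitt, L., Warmuth, M.K. *Prediction-preserving reducibility.* Journal of Computer and System Sciences 41, 1990.

Sakakibara, Y. *Learning context-free grammars from structural data in polynomial time.* Theoretical Computer Science 76, 1990.

Yoshinaka, R. *Towards dual approaches for learning context-free grammars based on syntactic concept lattices.* Proceedings of DLT, 2011.
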